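\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{test}{Test Procedure}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pwr}{\mathrm{MinPwr}}

\title{\textbf{The Cost of Protecting an Asymptotically Exact Multiple Testing Procedure against Arbitrary Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

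\begin{document}
\maketitle

\begin{abstract}
Datta and Dey gave a cutoff whose family-wise error rate (FWER) tends to the target level for $n$ Gaussian statistics with common correlation $\rho$. We ask whether a procedure can agree with theirs under equicorrelation and still control the FWER asymptotically under every correlation matrix. With at most $n^\beta$ false nulls, $0<\beta<1$, the answer is yes for $\rho<1/2$ and no for $\rho>1/2$. For two-sided alternatives we find the exact cost of this protection. When $\rho$ is known, the boundary for detecting a mean of size $\sqrt{2r\log n}$ is $r=\max\{1-\rho,\ \beta+(1-\rho)(1-2\beta)_+\}$. When $\rho$ is unknown, the boundary is the strictly larger value $1-\rho+\rho\beta$, which a procedure can beat only on a Lebesgue-null set of correlations.
\end{abstract}

\section{Introduction}

Strongly dependent test statistics call for a much smaller multiplicity correction than independent ones. To use the smaller correction, one has to learn the dependence or assume it. Resampling can learn it when replicated data are available \citep{MMB}. When only one vector of statistics is observed, the usual course is to assume a simple correlation structure, and the error guarantee then rests on that assumption.

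Equicorrelation is the standard example. Exact critical values for it go back at least to \citet{GNP}. \citet{DasB} bounded the limiting FWER of the Bonferroni method in this model, and \citet{DeyB} showed that the limit is zero. \citet{DD} then found an explicit cutoff with limiting FWER equal to the target $\alpha$, which in effect corrects for $n^{1-\rho}$ tests instead of $n$. They also showed that $\rho$ may be estimated from the same vector without asymptotic loss. \citet{HR} study a related plug-in method for two-sided tests. Optimality theory within equicorrelated models is developed by \citet{CDRV} and \citet{KG}. A separate literature treats arbitrary Gaussian correlation. The cutoff of \citet{Sidak} is valid for all correlation matrices and is tight at independence \citep[see also][]{JKW}, and \citet{Wei} bounds the size of the Simes test for all of them. These methods continue to correct for $n$ tests when the statistics are equicorrelated. To our knowledge, it has not been determined how much of the gain under equicorrelation is compatible with validity under arbitrary correlation.

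This work determines it. In the right-sided model of \citet{DD}, their cutoff can be kept unchanged when $\rho<1/2$, provided the data pass an explicit check. When $\rho>1/2$, no procedure can keep it. For two-sided alternatives we obtain matching upper and lower bounds on the detectable signal strength, for known and for unknown $\rho$. The two boundaries differ, so not knowing $\rho$ has a first-order cost once protection is required. All lower bounds apply to arbitrary procedures, including stepwise and randomized ones.

Section \ref{sec:prelim} fixes the framework and recalls the result that we build on. Section \ref{sec:proc} gives the protected procedure and the threshold $\rho=1/2$. Section \ref{sec:two} treats two-sided alternatives, and Section \ref{sec:power} gives the two power boundaries. Section \ref{sec:disc} lists what remains open. The proofs are in the appendix.

We write $L=\log n$ and $\ell=\log\log n$. The $N(0,v)$ density is $\phi_v$, and $\phi=\phi_1$. The standard normal c.d.f.\ is $\Phi$, with $\bar\Phi=1-\Phi$ and $\bar\Phi(z_\alpha)=\alpha$. The level $\alpha\in(0,1/2)$ is fixed, and ``w.h.p.'' means with probability tending to one.

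\section{Preliminaries}\label{sec:prelim}

We observe $X\sim N_n(\mu,\Sigma)$, where $\Sigma$ is a correlation matrix, and test $\mathrm H_{0i}:\mu_i=0$ for $1\le i\le n$. In the \emph{right-sided problem} $\mu\in[0,\infty)^n$, and in the \emph{two-sided problem} $\mu\in\RR^n$. Let $\cI_0$ be the set of true nulls and $n_1=n-|\cI_0|$. If a multiple testing procedure (MTP) $T$ makes $V$ false rejections, then $\mathrm{FWER}^T(\mu,\Sigma)=\PP_{\mu,\Sigma}(V\ge1)$.

Let $M_n(\rho)$ be the correlation matrix whose off-diagonal entries all equal $\rho\in(0,1)$, and put
\begin{equation}\label{eq:c}
c_n(\alpha,\rho)=\sqrt{1-\rho}\,\Phi^{-1}(1-1/n)+\sqrt\rho\,z_\alpha=\sqrt{2(1-\rho)L}+\sqrt\rho\,z_\alpha+o(1).
\end{equation}
\citet{DD} proved the following for the right-sided problem.

\begin{theorem}\label{thm:DD}
Let $\Sigma=M_n(\rho)$ and $n_1/n\to0$. The MTP that rejects $\mathrm H_{0i}$ when $X_i>c_n(\alpha,\rho)$ has FWER tending to $\alpha$. Suppose also that $Ln_1\max_i\mu_i^2=o(n)$, and let $\hat\rho$ be the positive part of the average of the variables $1-(X_{2i-1}-X_{2i})^2/2$. Then $c_n(\alpha,\hat\rho)-c_n(\alpha,\rho)\to0$ in probability, and the cutoff $c_n(\alpha,\hat\rho)$ also has limiting FWER $\alpha$.
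\end{theorem}

This guarantee is sensitive to the model. Take $\mu=0$ and $1-\rho<s<1$, and replace $\lceil n^s\rceil$ of the observations by independent standard normals. Only a vanishing fraction of the correlations changes, and $\hat\rho$ still tends to $\rho$. The largest new observation is about $\sqrt{2sL}$, so both cutoffs now have FWER tending to one. We therefore impose the following requirement.

\begin{definition}
An MTP $T$ is \emph{robust} if
\[
\limsup_{n\to\infty}\ \sup_{\mu,\Sigma}\ \mathrm{FWER}^T(\mu,\Sigma)\le\alpha .
\]
The supremum is over all means allowed in the problem and all correlation matrices.
\end{definition}

Below, $\rho$ and $\beta\in(0,1)$ specify where power is wanted, namely at $\Sigma=M_n(\rho)$ with $n_1\le n^\beta$. We call $\rho$ \emph{known} if the procedure may depend on it. A robust procedure must remain valid when this description is wrong.

\section{Proposed Procedure}\label{sec:proc}

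This section concerns the right-sided problem.

\subsection{Correlation below one half}

The example above needs more than $n^{1-\rho}$ stray observations, whereas an empirical count fluctuates by about $\sqrt n$. This suggests that harmful departures are visible when $\rho<1/2$. The difficulty is that other coordinates, whose means and correlations are arbitrary, might cancel the trace left by the stray ones. We use a convex statistic, for which such cancellation can be ruled out.

For $0<b\le\beta<1$, set
\begin{equation}\label{eq:par}
\gamma=(1-\rho)(1-2b)_+,\qquad t=\sqrt{2\gamma L},\qquad d_n=\sqrt{2(b+\gamma)L}+3\ell,
\end{equation}
and $\psi(y)=(-y-t)_+^2$. For $x\in\RR^n$ with average $\bar x$, define
\[
S(x)=\frac1n\sum_{j=1}^n(x_j-\bar x)^2,\qquad D(x)=\sum_{j=1}^n\psi(x_j-\bar x)-n\int\psi\,\phi_{1-\rho}.
\]
Let $\tilde X_j$ be $X_j$ clipped to $[-L,L]$. The \emph{certificate} $\cC=\cC(\rho,\beta,b)$ is the event that
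\begin{enumerate}
\item[(C1)] $\#\{j:X_j>L\}\le n^\beta$, \ $\#\{j:X_j<-L\}\le n^b$ \ and \ $\#\{j:X_j<-t+2\ell\}\le n^{1-\beta+b}$;
\item[(C2)] $|n^{-1}\sum_j\tilde X_j|\le\ell$ \ and \ $|S(\tilde X)-(1-\rho)|\le L^{-2}$;
\item[(C3)] $|D(\tilde X)|\le n^bL^3$.
\end{enumerate}

\begin{test}\label{test1}
Take $b=\beta(1-\beta)$. If $\cC$ occurs, reject $\mathrm H_{0i}$ when $X_i>\max\{c_n(\alpha,\rho),d_n\}$. Otherwise reject $\mathrm H_{0i}$ when $X_i>\sqrt{2L}$.
\end{test}

\begin{theorem}\label{thm:robust}
For all $\rho,\beta\in(0,1)$, Test Procedure \ref{test1} is robust.
\end{theorem}

Equicorrelated data pass the check, whatever the sizes of the nonzero means.

\begin{lemma}\label{lem:pass}
Let $\Sigma=M_n(\rho)$ and $n_1\le n^\beta$. Suppose that either (i) $b=\beta$ and $\mu\in\RR^n$, or (ii) $b=\beta(1-\beta)$ and $\mu\in[0,\infty)^n$. Then $\PP(\cC)\to1$ uniformly in $\mu$.
\end{lemma}

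\begin{theorem}\label{thm:free}
Let $\rho<1/2$ and $\beta\in(0,1)$. Under $M_n(\rho)$, uniformly over $\mu\in[0,\infty)^n$ with $n_1\le n^\beta$, Test Procedure \ref{test1} uses the cutoff $c_n(\alpha,\rho)$ w.h.p., and its FWER tends to $\alpha$.
\end{theorem}

\subsection{Correlation above one half}

No other check, and no other kind of procedure, can extend Theorem \ref{thm:free} to $\rho>1/2$.

\begin{theorem}\label{thm:notfree}
Let $\rho>1/2$. There are $\varepsilon,\varepsilon'>0$, depending only on $(\alpha,\rho)$, such that for every $\beta\in(0,1)$ and every MTP $T$ that is robust in the right-sided problem,
\[
\liminf_{n\to\infty}\ \sup_{\mu\in[0,L]^n,\ n_1\le n^\beta}\PP_{\mu,M_n(\rho)}\big(T\text{ accepts some }\mathrm H_{0i}\text{ with }X_i>c_n(\alpha,\rho)+\varepsilon\big)\ge\varepsilon'.
\]
\end{theorem}

These means satisfy both conditions of Theorem \ref{thm:DD}. Hence, for $\rho>1/2$, a robust MTP cannot reproduce the rejections of either procedure of \citet{DD}.

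\begin{remark}\label{rem:mirror}
In the right-sided problem the cutoff need only rise by a bounded amount, because the left tail can serve as a mirror, an idea used for the false discovery rate by \citet{AC}. Consider the cutoff $2z_\alpha-\min_jX_j$. A false rejection implies $\max_{\cI_0}X_j+\min_{\cI_0}X_j>2z_\alpha$. The left side is an odd $2$-Lipschitz function of a standard Gaussian vector, so by the Gaussian isoperimetric inequality this event has probability at most $\alpha$ for every $\Sigma$. Under $M_n(\rho)$ with nonnegative means, the cutoff is at most $c_n(\alpha,\rho)+O_P(1)$.
\end{remark}

\section{Extension to Two-Sided Alternatives}\label{sec:two}

When the means may have either sign, both tails contain signals, and the mirror of Remark \ref{rem:mirror} is no longer useful.

\subsection{Known $\rho$}

We use the same certificate with a wider tolerance.

\begin{test}\label{test2}
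Take $b=\beta$. If $\cC$ occurs, reject $\mathrm H_{0i}$ when $|X_i|>\max\{c_n(\alpha/2,\rho),d_n\}$. Otherwise reject $\mathrm H_{0i}$ when $|X_i|>\sqrt{2L}$.
\end{test}

\subsection{Unknown $\rho$}

Let $|X|_{[k]}$ be the $k$-th largest of $|X_1|,\dots,|X_n|$, with $|X|_{[n+1]}=0$. The next rule uses neither $\rho$ nor $\beta$.

\begin{test}\label{test3}
Reject $\mathrm H_{0i}$ when $X_i^2>\min_k\{|X|_{[k+1]}^2+2\log(kL^2)\}$, where $k$ runs over the powers of two in $[1,n]$.
\end{test}

This rule is a relative of the spacing test of \citet{TLT} and of the conditionalized Bonferroni method \citep{ZSS,EPG}. Its role here is to show that the lower bound in Theorem \ref{thm:unknown} is attained.

\begin{theorem}\label{thm:two}
Test Procedures \ref{test2} and \ref{test3} are robust in the two-sided problem. If $\rho<\min\{1/2,1-\beta\}$, then the FWER of Test Procedure \ref{test2} under $M_n(\rho)$ tends to $\alpha$, uniformly over $n_1\le n^\beta$.
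\end{theorem}

\section{Power Analysis}\label{sec:power}

We stay with the two-sided problem and measure power by the smallest probability of detecting a signal of a given size. For $r>0$, let
\[
\Pwr^T(n,\rho,\beta,r)=\inf\Big\{\PP_{\mu,M_n(\rho)}(T\text{ rejects }\mathrm H_{0i}):\ n_1\le n^\beta,\ |\mu_i|\ge\sqrt{2rL}\Big\},
\]
where the infimum is over $\mu$ and $i$. For the Bonferroni and \v Sid\'ak cutoffs, the limit of this quantity changes from zero to one at $r=1$. For the unprotected cutoff $c_n(\alpha/2,\rho)$ it changes at $r=1-\rho$. Define
\[
r^\circ(\rho,\beta)=\max\{1-\rho,\ \beta+(1-\rho)(1-2\beta)_+\},\qquad r^\star(\rho,\beta)=\beta+(1-\rho)(1-\beta).
\]
Then $1-\rho\le r^\circ<r^\star<1$ for all $\rho,\beta\in(0,1)$.

\begin{theorem}\label{thm:known}
Let $\rho,\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $r>r^\circ(\rho,\beta)$, then Test Procedure \ref{test2} has $\Pwr(n,\rho,\beta,r)\to1$.
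\item[(b)] If $r<r^\circ(\rho,\beta)$, then every robust MTP $T$ has $\limsup_n\Pwr^T(n,\rho,\beta,r)\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:unknown}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\rho,\beta\in(0,1)$ and $r>r^\star(\rho,\beta)$, Test Procedure \ref{test3} has $\Pwr(n,\rho,\beta,r)\to1$.
\item[(b)] Let $T$ be a robust MTP. For Lebesgue-almost every $\rho\in(0,1)$,
\[
\liminf_{n\to\infty}\Pwr^T(n,\rho,\beta,r)\le\alpha\qquad\text{for all }\beta\in(0,1)\text{ and }r<r^\star(\rho,\beta).
\]
\end{enumerate}
\end{theorem}

Both lower bounds use robustness only for the matrices with off-diagonal entries $\lambda_i\lambda_j$, where $\lambda_j\in[0,1]$. Assuming a single factor with nonnegative loadings therefore does not reduce the cost.

By Theorem \ref{thm:known}, protection at a known $\rho$ leaves the boundary $1-\rho$ unchanged exactly when $\rho\le\min\{1/2,1-\beta\}$. By Theorem \ref{thm:unknown}, a robust MTP that is to work over an interval of correlations must in effect correct for $n^{1-\rho}(n^\beta)^{\rho}$ tests. It can do better at a chosen $\rho$, but only on a null set of such values, as with superefficient estimators \citep{LeCam}. Table \ref{tab} gives some values.

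\begin{table}[ht]
\centering
\caption{The power boundary $r$ for $\beta=1/4$}\label{tab}
\medskip
\begin{tabular}{l|ccccc}
\hline
& $\rho=0.1$ & $\rho=0.3$ & $\rho=0.5$ & $\rho=0.7$ & $\rho=0.9$\\
\hline
Equicorrelation assumed & 0.9 & 0.7 & 0.5 & 0.3 & 0.1\\
Robust, known $\rho$ & 0.9 & 0.7 & 0.5 & 0.4 & 0.3\\
Robust, unknown $\rho$ & 0.925 & 0.775 & 0.625 & 0.475 & 0.325\\
Bonferroni, \v Sid\'ak & 1 & 1 & 1 & 1 & 1\\
\hline
\end{tabular}
\end{table}

The lower bounds hide independent true nulls in data that look equicorrelated. The hidden nulls do not move with the common factor, and $(\mu,\Sigma)$ cannot depend on that factor. One choice of means and loadings must therefore conceal them for nearly all values of the factor at once. We achieve this by matching moments of the loadings. Moment matching is a classical device for lower bounds \citep{LNS}.

\section{Discussion}\label{sec:disc}

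Equicorrelation is an assumption about all pairs of statistics, and one vector cannot confirm it. For $\rho<1/2$, one vector can still confirm enough of it to justify the exact right-sided cutoff. For $\rho>1/2$ it cannot. With signals of both signs, the loss appears in the leading term of the cutoff, and it is larger when $\rho$ is unknown.

The results are asymptotic. The logarithmic factors in the certificate were chosen to keep the proofs short, and we make no claim about performance at moderate $n$. We have not treated $\rho=1/2$ in the right-sided problem, or the power exactly on the two boundaries. We also do not know whether the right-sided plug-in cutoff $c_n(\alpha,\hat\rho)$ can be protected at no cost over an interval of correlations below $1/2$. Remark \ref{rem:mirror} shows that the cost there is at most $O_P(1)$.

\section*{Appendix}

Inequalities are asserted for all sufficiently large $n$. We write $\xi=X-\mu$ and $\eta=n^{\beta-1}/2$, and $\TV$ denotes total variation distance. Under $M_n(\rho)$ we use the representation $\xi_j=\sqrt\rho Z+e_j$, where $Z\sim N(0,1)$ and the $e_j\sim N(0,1-\rho)$ are all independent. For densities $f$ and $g$, the distance between their $n$-fold products tends to zero if $n\|f-g\|_1\to0$, or if $n\chi^2(f,g)\to0$, where $\chi^2(f,g)=\int(f-g)^2/g$.

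\subsection*{A. Proof of Theorem \ref{thm:robust}}

We need two auxiliary lemmas. The first combines two known devices. One is the theorem of \citet{Anderson}: if $R$ is a centered Gaussian vector, $y$ is a fixed vector and $K$ is a symmetric convex set, then $\PP(R+xy\in K)$ is a nonincreasing function of $|x|$. \citet{Sidak} and \citet{Wei} use this monotonicity in a similar way. The other is the random sampling argument of \citet{CS}.

\begin{lemma}\label{lem:gap}
Let $\Sigma$ be arbitrary, $B\subseteq\cI_0$ nonrandom, $k\ge1$ an integer and $0<u<1$. Let $U$ be the $(k+1)$-th largest of $|X_j|$, $j\in B$, with $U=0$ if $|B|\le k$. Then
\[
\PP\big(X_i^2>U^2+2\log(1/u)\text{ for some }i\in B\big)\le eku .
\]
\end{lemma}

\begin{proof}
Let $P_j=2\bar\Phi(|X_j|)$. For $i\in A\subseteq B$, let $Q_i^A=\min_{j\in A\setminus\{i\}}P_j$, with an empty minimum equal to one. Regress the other coordinates on $X_i$. Anderson's theorem shows that $g(p,q)=\PP(Q_i^A>q\mid P_i=p)$ is nondecreasing in $p$. Hence
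\[
\PP(P_i<uQ_i^A)=\int_0^ug(p,p/u)\,dp\le\int_0^ug(p/u,p/u)\,dp=u\,\PP(P_i<Q_i^A).
\]
The events $\{P_i<Q_i^A\}$, $i\in A$, are disjoint, so $\sum_{i\in A}\PP(P_i<uQ_i^A)\le u$.

Now let $A$ contain each element of $B$ independently with probability $1/k$, independently of $X$. Let $E_i$ be the event $X_i^2>U^2+2\log(1/u)$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing, $E_i$ implies $P_i/u<2\bar\Phi(U)\le1$. At most $k-1$ other indices $j\in B$ then have $P_j\le P_i/u$. With conditional probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$, the set $A$ contains $i$ and none of these indices, and then $P_i<uQ_i^A$. Averaging the previous bound over $A$ gives $\sum_{i\in B}\PP(E_i)/(ek)\le u$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $x,x'\in[-3L,3L]^n$ differ in at most $2n^\beta$ coordinates, and let $|\bar x|\le\ell$. Put $\cN=\{j:\min(x_j,x_j')<-t+2\ell\}$. Suppose that $|\cN|\le n^{1-\beta+b}$ and that $x_j\ne x_j'$ for at most $n^b$ indices in $\cN$. Then
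\[
|\bar x-\bar x'|+|S(x)-S(x')|=O(L^2n^{\beta-1}),\qquad |D(x)-D(x')|=O(L^2n^b).
\]
\end{lemma}

\begin{proof}
We have $|\bar x-\bar x'|\le12Ln^{\beta-1}$, and the first bound follows from $S(x)=n^{-1}\sum_jx_j^2-\bar x^2$. Both averages lie in $[-2\ell,2\ell]$, so only indices in $\cN$ contribute to the sums in $D(x)$ and $D(x')$. On $[-6L,6L]$ we have $\psi\le36L^2$ and $|\psi'|\le12L$. The indices with $x_j\neq x_j'$ thus change $D$ by at most $36L^2n^b$. The others change it by at most $12L|\cN|\,|\bar x-\bar x'|\le144L^2n^b$.
\end{proof}

We prove robustness for every $0<b\le\beta$ and all $\mu\in\RR^n$, treating Test Procedures \ref{test1} and \ref{test2} together. Fix any sequence of parameters $(\mu,\Sigma)$. Since $2n\bar\Phi(\sqrt{2L})\to0$, false rejections outside $\cC$ have vanishing probability. Passing to a subsequence, we may assume that the FWER converges to its upper limit and that $\PP(\cC)\ge2p$ for some fixed $p>0$.

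Let $\mu_j'$ be $\mu_j$ clipped to $[-2L,2L]$. The vector $X'=\mu'+\xi$ is Gaussian and equals $X$ on $\cI_0$. W.h.p.\ $\max_j|\xi_j|\le L$. On this event $X_j'=\tilde X_j$ if $|X_j|\le L$. Both are at least $L$ if $X_j>L$, and both are at most $-L$ if $X_j<-L$. On $\cC$, Lemma \ref{lem:stable} therefore applies to $(\tilde X,X')$. Hence the event $\cC'$ that
\[
|\bar X'|\le\ell+1,\qquad|S(X')-(1-\rho)|\le2L^{-2},\qquad|D(X')|\le2n^bL^3
\]
has probability at least $p$.

\medskip\noindent\textbf{Step 1: the common factor.}
We use the inequality of \citet[Theorem 8]{CW}: a nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $\PP\{|f|\le x(\EE f^2)^{1/2}\}\le C\sqrt x$ for all $x>0$, where $C$ is absolute. Applied to $f=S(X')-(1-\rho)$, it gives $(\EE f^2)^{1/2}=O(L^{-2})$. Put $\sigma^2=\operatorname{Var}(\bar\xi)$. Since $\EE S(X')=S(\mu')+1-\sigma^2$,
\begin{equation}\label{eq:sigma}
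\sigma^2\ge\rho-O(L^{-2}).
\end{equation}
Let $Z=\bar\xi/\sigma$, $\lambda_j=\EE(\xi_jZ)\in[-1,1]$ and $Y=X'-\lambda Z$. Then $Y$ is independent of $Z\sim N(0,1)$, and the average of the $\lambda_j$ is $\sigma$. Split the true nulls into the nonrandom sets
\[
A=\{j\in\cI_0:|\lambda_j-\sigma|\le1/L\},\qquad B=\cI_0\setminus A.
\]

\noindent\textbf{Step 2: the nulls in $A$.}
For $j\in A$, the variable $Y_j$ is centered with variance $1-\lambda_j^2\le1-\sigma^2+2/L$. A union bound gives, w.h.p.,
\[
\max_{j\in A}|X_j-\sigma Z|\le\sqrt{2(1-\sigma^2)L+4}+|Z|/L .
\]
Pass to a further subsequence on which $\sigma^2\to\rho'\ge\rho$. If $\rho'>\rho$, then by \eqref{eq:c} no index in $A$ is rejected, w.h.p. If $\rho'=\rho$, then by \eqref{eq:sigma} the right side is at most $\sqrt{2(1-\rho)L}+o_P(1)$. A rejection in $A$ then requires $Z>z_\alpha-o_P(1)$ for Test Procedure \ref{test1}, and $|Z|>z_{\alpha/2}-o_P(1)$ for Test Procedure \ref{test2}. Each event has limiting probability $\alpha$.

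\medskip\noindent\textbf{Step 3: few nulls in $B$ lie in the left tail.}
Condition on $Y$. The function
\[
F(z)=D(Y+\lambda z)=\sum_j\psi\big(Y_j-\bar Y+(\lambda_j-\sigma)z\big)-n\int\psi\,\phi_{1-\rho}
\]
is convex, so $\{z:|F(z)|\le2n^bL^3\}$ is a union of at most two intervals. The probability that $Z$ lies within $1/L$ of one of their endpoints is at most $4/L$. Outside this event, $\cC'$ implies
\[
F(Z+1/L)+F(Z-1/L)-2F(Z)\le8n^bL^3 .
\]
Every index, whether null or not, contributes a nonnegative amount to the left side. Suppose that $j\in B$ and $X_j<-t-\ell-2$. Then $X_j'-\bar X'<-t-1$, so all three arguments of $\psi$ lie in the region where $\psi(y)=(y+t)^2$. The contribution of $j$ is therefore $2(\lambda_j-\sigma)^2/L^2>2L^{-4}$. It follows that
\begin{equation}\label{eq:count}
\PP\big(\#\{j\in B:X_j<-t-\ell-2\}\le k\big)\ge p/2,\qquad\text{where }k=\lceil4n^bL^7\rceil .
\end{equation}

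\noindent\textbf{Step 4: no null in $B$ is rejected.}
We claim that w.h.p.\ at most $2k$ indices in $B$ have $|X_j|>t+2\ell$. This is trivial if $|B|\le k$. Otherwise let $U'$ be the $(k+1)$-th largest of $-X_j$, $j\in B$. It is a $1$-Lipschitz function of a standard Gaussian vector, so its variance is at most one by the Gaussian Poincar\'e inequality. Chebyshev's inequality and \eqref{eq:count} give $\EE U'\le t+\ell+O(1)$, and then $U'\le t+2\ell$ w.h.p. The vector $(X_j)_{j\in B}$ has a symmetric law, so the same bound holds for the right tail. This proves the claim.

Apply Lemma \ref{lem:gap} with $2k$ in place of $k$ and $u=1/(kL)$. W.h.p.,
\[
\max_{j\in B}|X_j|\le\sqrt{(t+2\ell)^2+2bL+O(\ell)}\le\sqrt{t^2+2bL}+2\ell+O(\sqrt\ell)\le d_n .
\]
Together with Step 2, this bounds the limiting FWER by $\alpha$. \qed

\subsection*{B. Proofs of Lemma \ref{lem:pass} and Theorem \ref{thm:free}}

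W.h.p.\ we have $\max_j|\xi_j|\le L$, $|Z|\le\ell/2$, $|\bar\xi|\le\ell-1$ and $|S(\xi)-(1-\rho)|\le n^{-1/3}$. For $y\ge0$, $\phi_{1-\rho}(t+y)\le n^{-(1-2b)_+}\phi_{1-\rho}(y)$. Hence $n\EE\psi(e_1)^2$ and $n\EE|\psi'(e_1)|$ are both $O(n^{\min(1,2b)})$. Since $\xi_j-\bar\xi=e_j-\bar e$ and $\psi'$ is $2$-Lipschitz,
\[
|D(\xi)|\le\Big|\sum_j\{\psi(e_j)-\EE\psi(e_j)\}\Big|+|\bar e|\sum_j|\psi'(e_j)|+n\bar e^2=O_P(n^b).
\]
It remains to verify (C1) and the hypotheses of Lemma \ref{lem:stable} for $(\xi,\tilde X)$, because that lemma then gives (C2) and (C3). The two vectors differ only at false nulls, and only false nulls can have $|X_j|>L$. In case (i) this is all that is needed, since $n^b=n^\beta$ and $n^{1-\beta+b}=n$.

In case (ii) we have $X_j\ge\tilde X_j\ge\xi_j\ge-L$ for all $j$. Thus
\[
\{j:X_j<-t+2\ell\}\subseteq\cN\subseteq\{j:e_j<-t+3\ell\}.
\]
Each index belongs to the last set with probability $n^{2b-1+o(1)}$. Since $b<1-\beta$, Markov's inequality shows that w.h.p.\ this set has at most $n^{1-\beta+b}$ elements, of which at most $n^b$ are false nulls. All the bounds are uniform in $\mu$, and Lemma \ref{lem:pass} follows.

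For Theorem \ref{thm:free}, note that $b\le1/4$ and $b+\gamma=1-\rho-b(1-2\rho)<1-\rho$. Hence $d_n<c_n(\alpha,\rho)$, and the cutoff on $\cC$ is $c_n(\alpha,\rho)$. Now apply Lemma \ref{lem:pass} and Theorem \ref{thm:DD}. \qed

\subsection*{C. Proof of Theorem \ref{thm:notfree}}

We add a few true nulls with a negative loading. When the common factor is negative, they move away from the left tail and into the signals in the right tail.

Since $\rho>1/2$, we can choose $\lambda\in(0,1)$ such that $v=1-\lambda^2$ satisfies $\vartheta:=(1-\rho)/v<1/2$. Choose $z_0\in(0,z_\alpha)$ such that $4\varepsilon:=(2\lambda+\sqrt\rho)z_0-\sqrt\rho z_\alpha>0$. Put
\[
\Delta=(\lambda+\sqrt\rho)z_0-2\varepsilon,\qquad m=\sqrt{2(1-\rho)L},\qquad n\zeta=\exp\{(m+\Delta)^2/(2v)\}=n^{\vartheta+o(1)} .
\]
Then $\Delta+\lambda z_0=\sqrt\rho z_\alpha+2\varepsilon$.

Under the law $\bP$, draw the $\mu_j$ independently from $(1-\eta)\delta_0+\eta\,\mathrm{Unif}[0,L]$, and set $X_j=\mu_j+\sqrt\rho Z+e_j$. Then $n_1\le n^\beta$ w.h.p. Under $\bQ$, replace each coordinate, independently with probability $\zeta$, by the true null $-\lambda Z+\sqrt v\,W_j$, where the $W_j$ are independent standard normals. The law $\bQ$ is a mixture of models in the right-sided problem, so $\bQ(V\ge1)\le\alpha+o(1)$.

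Fix $z>z_0$ and condition on $Z=-z$. The observations are i.i.d.\ with some density $p$ under $\bP$, and with density $(1-\zeta)p+\zeta q$ under $\bQ$, where $q=\phi_v(\cdot-\lambda z)$. We have
\[
c_n(\alpha,\rho)+\varepsilon-\lambda z\le m+\Delta-\varepsilon+o(1).
\]
The expected number of replaced coordinates above $c_n(\alpha,\rho)+\varepsilon$ therefore tends to infinity. Their number is binomial, so it is positive w.h.p.

We next show that the two conditional laws of $X$ are asymptotically equal. Put $x_0=\lambda z-m-\Delta-\varepsilon$ and $x_1=m\sqrt{1-\beta}$. The expected number of replaced coordinates outside $[x_0,L/2]$ tends to zero. We may thus replace $q$ by its conditional density $\tilde q\le2q$ on this interval. Then
\begin{equation}\label{eq:chi1}
n\chi^2\big((1-\zeta)p+\zeta\tilde q,\ p\big)\le4\int_{x_0}^{L/2}\frac{(n\zeta q)^2}{np}.
\end{equation}
On $[x_0,x_1]$ the integrand is at most $2(n\zeta q(x))^2/\{n\phi_{1-\rho}(x+\sqrt\rho z)\}$. This function is log-convex because $\vartheta<1/2$, so it suffices to bound it at the endpoints.

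At $x_0$ we have $n\zeta q(x_0)=O(1)$ and $-m+\varepsilon\le x_0+\sqrt\rho z\le0$. The value there is $O(e^{-c\sqrt L})$ for some $c>0$. At $x_1$ we have $n\zeta q(x_1)=n^{\vartheta\beta+o(1)}$ and $n\phi_{1-\rho}(x_1+\sqrt\rho z)=n^{\beta+o(1)}$. The value there is $n^{(2\vartheta-1)\beta+o(1)}$. On $[x_1,L/2]$ we have $q\le q(x_1)$ and $p\ge\eta/(2L)$, so the integrand is again at most $n^{(2\vartheta-1)\beta+o(1)}$. The range of integration has length $O(L)$, and so \eqref{eq:chi1} tends to zero.

Let $E$ be the event that $T$ rejects every $\mathrm H_{0i}$ with $X_i>c_n(\alpha,\rho)+\varepsilon$. Integrating over $z>z_0$ by dominated convergence, we obtain
\[
\alpha+o(1)\ge\bQ(E,\,Z<-z_0)=\bP(E,\,Z<-z_0)+o(1)\ge\bar\Phi(z_0)-\bP(E^c)+o(1).
\]
The theorem follows with $\varepsilon'=\bar\Phi(z_0)-\alpha>0$. \qed

\subsection*{D. Proof of Theorem \ref{thm:two}}

Test Procedure \ref{test2} was shown to be robust in Appendix A. For Test Procedure \ref{test3}, apply Lemma \ref{lem:gap} with $B=\cI_0$ and $u=1/(kL^2)$, and note that $U\le|X|_{[k+1]}$. Summing over $k$ bounds the FWER by $e(1+\log_2n)/L^2$, which tends to zero.

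If $\rho<\min\{1/2,1-\beta\}$ and $b=\beta$, then $b+\gamma<1-\rho$. By Lemma \ref{lem:pass}, Test Procedure \ref{test2} uses the cutoff $c_n(\alpha/2,\rho)$ w.h.p. Also $\max_{\cI_0}|X_j|=\sqrt\rho|Z|+\sqrt{2(1-\rho)L}+o_P(1)$. The FWER therefore tends to $\PP(|Z|>z_{\alpha/2})=\alpha$. \qed

\subsection*{E. Proof of Theorem \ref{thm:known}}

By Lemma \ref{lem:pass}, the cutoff of Test Procedure \ref{test2} is w.h.p.\ $(1+o(1))\sqrt{2r^\circ L}$, uniformly in $\mu$. This proves (a). Part (b) rests on two lemmas, which are also used in Appendix F.

Let $G_\tau=(1-\eta)\delta_0+\eta N(0,\tau^2)$. We compare two laws. In both, $(\rho,\tau)$ is drawn from the same distribution on $(0,1)\times[L,2L]$, independently of $Z\sim N(0,1)$.
\begin{itemize}
\item Under $\bP$, the $\mu_j$ are i.i.d.\ from $G_\tau$, and $X_j=\mu_j+\sqrt\rho Z+e_j$.
\item Under $\bQ$, the pairs $(\mu_j,\lambda_j)$ are i.i.d.\ from a prior on $\RR\times[0,1)$ that depends on $(\rho,\tau)$ but not on $Z$. We set $X_j=\mu_j+\lambda_jZ+(1-\lambda_j^2)^{1/2}W_j$, with independent standard normal $W_j$.
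\end{itemize}
Under $\bQ$, given $\Theta=(\rho,\tau,Z)$, the $X_j$ are i.i.d.\ with a density $f$. Let $f_0\le f$ be the part of $f$ contributed by $\{\mu_j=0\}$. Put $a=\sqrt{2rL}$ and $\cW=[a-\ell,a+\ell]$, and let $\bP_X$ and $\bQ_X$ be the two laws of $X$.

\begin{lemma}\label{lem:reduce}
Fix $\kappa>0$. Suppose that, whenever $|Z|\le\ell$, there is a density $g=g_\Theta$ with $\|f-g\|_1\le n^{-2}$ and $f_0\ge n^{\kappa-\beta}g$ on $\cW$. Then every robust $T$ satisfies
\[
\EE\,\Pwr^T(n,\rho,\beta,r)\le\alpha+\TV(\bP_X,\bQ_X)+o(1),
\]
where the expectation is over $\rho$.
\end{lemma}

\begin{proof}
The function $\Pwr^T$ is an infimum of continuous functions of $\rho$, so it is measurable. Let $E$ be the event that $T$ rejects at least $n^\beta/L^2$ hypotheses with $X_i\in\cW$.

Under $\bP$, given $\tau$, the size of $A=\{i:\mu_i\in[a,a+1]\}$ is binomial with mean of order $n^\beta/L$. So w.h.p.\ $n_1\le n^\beta$ and $|A|\ge n^\beta L^{-3/2}$. Given $\rho$ and such a $\mu$, let $F\in[0,1]$ be the fraction of indices in $A$ that are rejected and have $X_i\in\cW$. Its conditional mean is at least $\Pwr^T-2\bar\Phi(\ell-1)$. The event $F\ge L^{-1/2}$ implies $E$, and its conditional probability is at least that mean minus $L^{-1/2}$. Hence $\bP(E)\ge\EE\,\Pwr^T-o(1)$.

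Under $\bQ$, when $|Z|\le\ell$, we have $\int_{\{f>2g\}}f\le2n^{-2}$. So w.h.p.\ $f(X_j)\le2g(X_j)$ for all $j$. Given $\Theta$, $X$ and any randomization used by $T$, the events $\{\mu_j=0\}$ are independent with probabilities $f_0(X_j)/f(X_j)$. On the preceding event, these are at least $n^{\kappa-\beta}/2$ when $X_j\in\cW$. Therefore
\[
\bQ(E,\,V=0)\le\exp\{-n^\kappa/(2L^2)\}+o(1)=o(1).
\]
Given the means and loadings, $X$ is Gaussian with unit variances. Robustness gives $\bQ(V\ge1)\le\alpha+o(1)$, and so $\bQ(E)\le\alpha+o(1)$.
\end{proof}

The next lemma makes room for a component $H*\phi_u$ that does not move with the factor, inside a population that does. From here on,
\[
u=2/\ell,\qquad\omega=1/(\ell L).
\]

\begin{lemma}\label{lem:hide}
Fix $\lambda_0\in(0,1)$, $v_0\in(1-\lambda_0^2,1]$ and $c>0$. The following holds for all $n$ beyond a bound depending only on these constants. Let $v\in[v_0,1]$, let $G$ be a probability measure on $\RR$, and let $H$ be a function with $0\le H\le n^{-c}\,G*\phi_{v-u}$. Then there is a nonnegative measure $\Pi$ on $\RR\times[0,1)$, of mass $1-\int H$, such that for all $|z|\le\ell$,
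\[
\Big\|\int\phi_{1-\lambda^2}(\cdot-\mu-\lambda z)\,\Pi(d\mu,d\lambda)+H*\phi_u-(G*\phi_{v+\omega z^2})(\cdot-\lambda_0z)\Big\|_1\le n^{-2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: matching moments.}
Put $w=1/\ell$, $K=\lceil L/\sqrt\ell\rceil$ and $\Lambda=K^2(4/w)^K$. Then $\Lambda=n^{o(1)}$. Let $U$ be the uniform law on a subinterval of $[0,1]$ of length $w$, and let $x(\cdot)$ be the affine map of that interval onto $[-1,1]$. With $\mathsf P_j$ the Legendre polynomials, the kernel
\[
k(\lambda',\lambda)=\sum_{j<K}(2j+1)\,\mathsf P_j(x(\lambda'))\,\mathsf P_j(x(\lambda))
\]
satisfies $\int k(\lambda',\lambda)q(\lambda)\,U(d\lambda)=q(\lambda')$ for every polynomial $q$ of degree less than $K$. We have $|\mathsf P_j(x)|\le1$ for $|x|\le1$, and $|\mathsf P_j(x)|\le(2|x|)^j$ otherwise. Also $|x(\lambda')|\le2/w$ for $\lambda'\in[0,1]$. Hence $|k(\lambda',\lambda)|\le\Lambda$ for $\lambda'\in[0,1]$ and $\lambda$ in the support of $U$.

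Let $U_0$ and $U_1$ be uniform on $[\lambda_0,\lambda_0+w]$ and $[1-w,1)$. Integrating the kernel of $U_0$ against $U_1(d\lambda')$ gives a function $k_0$. Evaluating the kernel of $U_1$ at $\lambda'=0$ gives a function $k_1$. Each $k_i$ is bounded by $\Lambda$ on the support of $U_i$, and the signed measures
\[
\sigma_0=U_1-k_0U_0,\qquad\sigma_1=\delta_0-k_1U_1
\]
annihilate all polynomials of degree less than $K$.

\medskip\noindent\textbf{Step 2: the measure $\Pi$.}
Let $\nu$ be $N(\lambda_0,\omega)$ conditioned on $(\sqrt{1-v_0},1)$, and let $\theta=n^{-c/2}$. Define
\begin{align*}
\Pi(d\mu,d\lambda)={}&(G*\phi_{v-1+\lambda^2})(\mu)\,d\mu\ (\nu-\theta k_0U_0)(d\lambda)\\
&+\Big(\big[\theta\,G*\phi_{v-u}-k_1(\lambda)H\big]*\phi_{u-1+\lambda^2}\Big)(\mu)\,d\mu\ U_1(d\lambda).
\end{align*}
The variances are positive, because $\lambda^2>1-v_0$ in the first line and $1-\lambda^2<2w=u$ in the second. The first line is nonnegative, because $\nu\ge w\phi_\omega(w)U_0\ge e^{-L/(2\ell)}U_0$, while $\theta\Lambda=n^{-c/2+o(1)}$. The second is nonnegative, because $\Lambda n^{-c}\le\theta$. Since $\int k_0\,dU_0=\int k_1\,dU_1=1$, the total mass is $1-\int H$.

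\medskip\noindent\textbf{Step 3: the approximation.}
Write $g=G*\phi_v$ and $h=H*\phi_u$. Integrating out $\mu$ gives
\begin{multline}\label{eq:three}
\int\phi_{1-\lambda^2}(x-\mu-\lambda z)\,\Pi(d\mu,d\lambda)+h(x)\\
=\int g(x-\lambda z)\,\nu(d\lambda)+\theta\int g(x-\lambda z)\,\sigma_0(d\lambda)+\int h(x-\lambda z)\,\sigma_1(d\lambda).
\end{multline}
If $\nu$ were replaced by $N(\lambda_0,\omega)$, the first term on the right would be $(G*\phi_{v+\omega z^2})(x-\lambda_0z)$. The replacement changes it by $O(e^{-c'\ell L})$ in $L^1$, for some $c'>0$.

Both $g$ and $h$ are convolutions of $\phi_u$ with measures of mass at most one. Their $K$-th derivatives therefore have $L^1$ norm at most $\|\phi_u^{(K)}\|_1\le u^{-K/2}\sqrt{K!}$, since the $K$-th Hermite polynomial has norm $\sqrt{K!}$ in $L^2(\phi)$. Expand $g(x-\lambda z)$ and $h(x-\lambda z)$ in $\lambda$ about zero, up to degree $K-1$. The polynomial parts integrate to zero against $\sigma_0$ and $\sigma_1$. By the integral form of the remainder, the last two terms of \eqref{eq:three} have total $L^1$ norm at most
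\[
2(1+\Lambda)\frac{(\ell^2/u)^{K/2}}{\sqrt{K!}}=\exp\big\{-(\tfrac12+o(1))L\sqrt\ell\big\}.
\]
Both errors are smaller than every power of $1/n$.
\end{proof}

We now prove part (b), with $\rho$ fixed.

\medskip\noindent\textbf{Case 1: $r<1-\rho$.}
Take $\tau=L$, $\bQ=\bP$ and $g=f$. On $\cW$, for $|Z|\le\ell$, we have $f_0=n^{-r/(1-\rho)+o(1)}$ and $f-f_0\le\eta$. Lemma \ref{lem:reduce} applies with any positive $\kappa<\min\{\beta,1-r/(1-\rho)\}$.

\medskip\noindent\textbf{Case 2: $1-\rho\le r<\beta+\gamma$.}
Here $\gamma$ and $t$ are given by \eqref{eq:par} with $b=\beta$. Choose $s\in(r,\beta+\gamma)$, put $\zeta=n^{s-1}$, and let $\tau^2$ be uniform on $[L^2,4L^2]$. We hide about $n^s$ independent nulls. Their tails will be absorbed by the signals, and their central part by sampling noise.

Apply Lemma \ref{lem:hide} with
\[
\lambda_0=\sqrt\rho,\qquad v=v_0=1,\qquad G=N(0,\tau^2-\rho),\qquad H(y)=(\zeta/\eta)\,\phi_{1-u}(y)\,\mathbf 1\{|y|\ge t\}.
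\]
The ratio $H/(G*\phi_{1-u})$ is largest at $|y|=t$, where it equals $n^{s-\beta-\gamma+o(1)}$. The hypothesis of the lemma therefore holds uniformly in $\tau$. Put
\[
h=\zeta\,(\phi_{1-u}\mathbf 1_{(-t,t)})*\phi_u,\qquad\zeta'=\int h,
\]
so that $\zeta\phi=h+\eta H*\phi_u$. For $\bQ$ use the prior
\[
(1-\eta-\zeta')\,\delta_{(0,\sqrt\rho)}+\eta\,\Pi+\zeta\,\delta_{(0,0)},
\]
which has mass one. Write $\varphi=\phi_{1-\rho}(\cdot-\sqrt\rho Z)$ and $p=G_{\tau'}*\varphi$, where $\tau'^2=\tau^2+\omega Z^2$. For $|Z|\le\ell$, Lemma \ref{lem:hide} gives $\|f-g\|_1\le n^{-2}$, where $g$ is the density
\[
g=p+h-\zeta'\varphi .
\]
We have $f_0\ge\zeta\phi$ and $g\le p+\zeta\phi$. On $\cW$,
\[
\zeta\phi=n^{s-r-1+o(1)},\qquad p\le n^{-r/(1-\rho)+o(1)}+\eta\le n^{\beta-1+o(1)}.
\]
Lemma \ref{lem:reduce} thus applies with any positive $\kappa<\min\{\beta,s-r\}$. It remains to show that $\TV(\bP_X,\bQ_X)\to0$.

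We first show that $n\chi^2(g,p)\to0$, uniformly in $\tau$ and $|Z|\le\ell$. If $\beta\ge1/2$, then $t=0$ and $g=p$. If $\beta<1/2$, then $\beta+\gamma>1-\rho$ forces $\rho>1/2$, and so $s<\beta+\gamma<1/2$. Hence $n\zeta^2\to0$. Since $p\ge\varphi/2$,
\[
n\chi^2(g,p)\le4n\int h^2/\varphi+4n\zeta^2 .
\]
Split the integral at $|x|=t':=(1+u^{1/4})t$. For $|x|\le t'$ we use $h\le\zeta\phi$. Because $\rho>1/2$,
\[
\frac{\phi(x)^2}{\varphi(x)}\le n^{o(1)}\exp\Big\{x^2\Big(\frac1{2(1-\rho)}-1\Big)\Big\}\le n^{1-2\beta-2\gamma+o(1)} .
\]
This range contributes at most $n^{2(s-\beta-\gamma)+o(1)}=o(1)$. For $|x|>t'$ we have $|x|-t\ge u^{1/4}|x|/2$, and therefore
\[
h(x)^2\le\zeta^2\phi_u(|x|-t)^2\le\zeta^2u^{-1}e^{-x^2/(4\sqrt u)},\qquad1/\varphi(x)\le\sqrt{2\pi}\,e^{2x^2/(1-\rho)} .
\]
Since $u\to0$, this range contributes $o(n\zeta^2)=o(1)$.

Up to $o(1)$ in total variation, $\bQ_X$ is therefore obtained from $\bP_X$ by replacing $(\tau,Z)$ with $(\tau',Z)$. Given $Z$, this shifts the uniform variable $\tau^2$ by $\omega Z^2$. The laws of the two pairs are thus within $\omega/(3L^2)$ of each other, and $\TV(\bP_X,\bQ_X)\to0$. \qed

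\subsection*{F. Proof of Theorem \ref{thm:unknown}}

\textbf{Part (a).}
Take a power of two $k\in[2n^\beta,4n^\beta)$, and put $t_1=\sqrt{2(1-\rho)(1-\beta)L}$. The expected number of indices with $|e_j|>t_1$ is $2n\bar\Phi(\sqrt{2(1-\beta)L})=o(n^\beta)$. There are at most $n^\beta$ false nulls, so w.h.p.\ $|X|_{[k+1]}\le t_1+\ell$. The squared cutoff is then at most
\[
(t_1+\ell)^2+2\log(kL^2)=(2r^\star+o(1))L,
\]
uniformly in $\mu$. This proves (a).

\medskip\noindent\textbf{Part (b).}
Fix $\beta$ and $r$, and consider the open set
\[
O=\{\rho\in(0,1):(1-\rho)(1-\beta)<r<r^\star(\rho,\beta)\}.
\]
Let $J=[\rho_1,\rho_2]\subset O$ have length $d>0$, with $\rho_2+d<1$. Choose $s\in(r,r^\star(\rho_2,\beta))$ and put $\zeta=n^{s-1}$. Let $\rho$ be uniform on $J$, and let $\tau=L$.

Because $\rho$ is now random, we can apply Lemma \ref{lem:hide} to the whole population rather than to the signals alone. Take
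\[
\lambda_0=\sqrt{\rho_2+d},\qquad v_0=1-\rho_2,\qquad v=1-\rho,\qquad G=G_L,\qquad H=\zeta\phi_{1-u}.
\]
To check the hypothesis, consider first $y^2\le2(1-\rho)(1-\beta)L$. In this range
\[
\frac{(1-\eta)\phi_{v-u}(y)}{\phi_{1-u}(y)}\ge\frac12\exp\Big\{-\frac{y^2}2\Big(\frac1{v-u}-\frac1{1-u}\Big)\Big\}\ge n^{-\rho(1-\beta)-o(1)} .
\]
The ratio $\eta\phi_{L^2+v-u}(y)/\phi_{1-u}(y)$ is increasing in $|y|$. For all other $y$ it is therefore at least
\[
n^{\beta-1+(1-\rho)(1-\beta)-o(1)}=n^{-\rho(1-\beta)-o(1)} .
\]
Since $r^\star=1-\rho(1-\beta)$, we obtain $H\le n^{s-r^\star(\rho_2,\beta)+o(1)}\,G*\phi_{v-u}$ everywhere, uniformly on $J$.

For $\bQ$ use the prior $\Pi+\zeta\delta_{(0,0)}$. Since $H*\phi_u=\zeta\phi$, Lemma \ref{lem:hide} gives $\|f-g\|_1\le n^{-2}$ for $|Z|\le\ell$, where
\[
g=(G_L*\phi_{1-\rho+\omega Z^2})(\cdot-\lambda_0Z).
\]
On $\cW$ we have $f_0\ge\zeta\phi=n^{s-r-1+o(1)}$. We also have $g\le n^{-r/(1-\rho)+o(1)}+\eta\le n^{\beta-1+o(1)}$ there, because $J\subset O$. Lemma \ref{lem:reduce} applies with any positive $\kappa<s-r$.

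For $\rho'<1$ and $m\in\RR$, let $\mathcal K(\rho',m)$ be the law of $n$ independent draws from $(G_L*\phi_{1-\rho'})(\cdot-m)$. Then $\bP_X$ is the mixture of $\mathcal K$ over the law of $(\rho,\sqrt\rho Z)$. Up to $o(1)$ in total variation, $\bQ_X$ is the mixture over the law of $(\rho-\omega Z^2,\lambda_0Z)$. Conditioning on $Z$ shows that this last law is within $\omega/d$ of the law of $(\rho,\lambda_0Z)$. Conditioning on $\rho$ then gives
\[
\TV(\bP_X,\bQ_X)\le\Delta(J)+o(1),\qquad\Delta(J):=\sup_{\rho\in J}\TV\big(N(0,\rho),N(0,\rho_2+d)\big).
\]
By Lemma \ref{lem:reduce} and Fatou's lemma,
\[
\frac1d\int_J\liminf_{n\to\infty}\Pwr^T(n,\rho,\beta,r)\,d\rho\le\alpha+\Delta(J).
\]
As $J$ shrinks to a point of $O$, $\Delta(J)\to0$. The Lebesgue differentiation theorem shows that the integrand is at most $\alpha$ almost everywhere on $O$.

Discard the union of the exceptional sets over all rational pairs $(\beta,r)$. Let $\rho$ be any remaining point, and let $r<r^\star(\rho,\beta)$. There are rationals $\beta'\in(0,\beta]$ and $r'\ge r$ with $(1-\rho)(1-\beta')<r'<r^\star(\rho,\beta')$. Since $\Pwr^T(n,\rho,\beta,r)\le\Pwr^T(n,\rho,\beta',r')$, part (b) follows. \qed

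\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{Anderson}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

\bibitem[Arias-Castro and Chen(2017)]{AC}
Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electron. J. Stat.} 11, 1983--2001.

\bibitem[Carbery and Wright(2001)]{CW}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.} 8, 233--248.

\bibitem[Carpentier et~al.(2021)]{CDRV}
Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 272--294.

\bibitem[Clarkson and Shor(1989)]{CS}
Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 387--421.

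\bibitem[Das and Bhandari(2021)]{DasB}
Das, N. and Bhandari, S. K. (2021). Bound on FWER for correlated normal. \emph{Statist. Probab. Lett.} 168.

\bibitem[Datta and Dey(2025)]{DD}
Datta, S. and Dey, M. (2025). An asymptotically exact multiple testing procedure under dependence. arXiv:2508.09671.

\bibitem[Dey and Bhandari(2023)]{DeyB}
Dey, M. and Bhandari, S. K. (2023). FWER goes to zero for correlated normal. \emph{Statist. Probab. Lett.} 193.

\bibitem[Ellis et~al.(2020)]{EPG}
Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21, e65--e79.

\bibitem[Gupta et~al.(1973)]{GNP}
Gupta, S. S., Nagel, K. and Panchapakesan, S. (1973). On the order statistics from equally correlated normal random variables. \emph{Biometrika} 60, 403--413.

\bibitem[Hiltunen and Rho(2026)]{HR}
Hiltunen, C. and Rho, Y. (2026). Improving the power of Bonferroni adjustments under joint normality and exchangeability. arXiv:2602.20118.

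\bibitem[Jin et~al.(2026)]{JKW}
Jin, J., Ke, Z. T. and Wang, J. (2026). Applications of Royen's Gaussian correlation inequality in high-dimensional testing. arXiv:2610.15188.

\bibitem[Kotekal and Gao(2021)]{KG}
Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

\bibitem[Le~Cam(1953)]{LeCam}
Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1, 277--330.

\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem[Meinshausen et~al.(2011)]{MMB}
Meinshausen, N., Maathuis, M. H. and B\"uhlmann, P. (2011). Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. \emph{Ann. Statist.} 39, 3369--3391.

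\bibitem[\v{S}id\'ak(1967)]{Sidak}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

\bibitem[Taylor et~al.(2016)]{TLT}
Taylor, J. E., Loftus, J. R. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac--Rice formula. \emph{Ann. Statist.} 44, 743--770.

\bibitem[Wei(2026)]{Wei}
Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

\bibitem[Zhao et~al.(2019)]{ZSS}
Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114, 1291--1304.

\end{thebibliography}

\end{document}
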